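# The Largest Gain from Heredity in Minimax Sparse Estimation with Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heredity conditions are a standard way to simplify regression models with two-way interactions. Consider Gaussian regression on a fixed design with $p$ covariates, $r_1$ main effects and $r_2$ interactions, where $r_2$ does not exceed the number of interactions that heredity permits. Ye and Yang found the minimax prediction rates under a sparse Riesz condition on main effects and interactions jointly. Under that condition, heredity gains a factor of order at most $\log p$. We study bounded designs in which only the main effects satisfy a Riesz condition, of order at least $r_1$. (i) We find the smallest possible minimax rate under each heredity condition. In particular, the Ye–Yang rates hold with no assumption on the interaction columns if the order is also at least $r_2$ and $r_2\le p^{1-\gamma}$ for a fixed $\gamma>0$. (ii) For $r_1\le p^{1-\gamma}$, we find the largest possible gain from strong or weak heredity, up to constants. (iii) Over two-level orthogonal arrays and all such sparsity indices, the gain is $O(\sqrt p)$, and explicit arrays attain this order. Polynomial gains occur even in regular fractional factorial designs.

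**MSC:** Primary 62C20; secondary 62J05, 62K15.

**Keywords:** Minimax rate of convergence, heredity condition, aliasing, orthogonal array, hypercontractivity.

## 1 Introduction

Interactions are of interest in industrial experiments, genetics and many other fields. Since $p$ covariates generate $\binom p2$ products, sparsity is usually supplemented by a heredity condition. Strong heredity admits an interaction only if both of its parents are in the model, and weak heredity asks for one parent. Hamada and Wu (1992) used this principle to analyze experiments whose main effects are orthogonal but whose interactions are heavily aliased.

The minimax theory of these models has been developed for well-conditioned interactions. She, Wang and Jiang (2018) gave lower bounds, together with convex estimators that match them up to logarithmic factors under regularity conditions on the expanded design. Ye and Yang (2018) obtained the exact rates under strong, weak and no heredity, and an estimator that adapts to all three. Their upper bounds hold for every design. Their lower bounds require the Sparse Riesz Condition (SRC) on the matrix of all main effects and interactions. Under the SRC, heredity improves the rate by a factor of order at most $\log p$, unless it actually reduces the number of interactions allowed in the model.

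The SRC fails as soon as two interactions are fully aliased. The general sparse regression bounds of Raskutti, Wainwright and Yu (2011) have the same limitation, as Verzelen (2012) discusses. Local entropy describes minimax rates without such assumptions (Yang and Barron, 1999; Neykov, 2022), but it must then be computed for the design at hand. Two questions are therefore left open. How much easier can aliasing make the estimation problem? How much more valuable can it make heredity?

We answer both for bounded designs whose main effects satisfy a Riesz condition of order $m\ge r_1$. The smallest possible rate is the Ye–Yang rate with two caps: the number of eligible interactions is capped at $p$, and the whole rate is capped at the price of $m$ main effects. For $r_1\le p^{1-\gamma}$, the largest gain from heredity also has an explicit order, and it can be polynomial in $p$. For example, we construct a two-level orthogonal array on which, with the same $r_1$ and $r_2\le\binom{r_1}2$, the minimax risks under strong, weak and no heredity are of orders
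$$\frac{\sigma^2p}{n},\qquad \frac{\sigma^2p^{5/4}}{n},\qquad \frac{\sigma^2p^{3/2}}{n}.$$
No two-level orthogonal array has a ratio of larger order than $\sqrt p$.

Section 2 fixes the notation. Section 3 gives the smallest minimax rate and Section 4 the largest gain. Section 5 compares these with the rates under the SRC, and Section 6 treats regular fractions. All proofs are in the Appendix.

## 2 Preliminaries

**Model Setup.** Let $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ be a fixed nonzero $n\times p$ matrix, and let $\circ$ denote the entrywise product. We observe
$$\mathbf Y=\mathbf h+\epsilon,\qquad \mathbf h=\sum_i\beta_i\mathbf x_i+\sum_{i<j}\beta_{ij}\,\mathbf x_i\circ\mathbf x_j,\qquad \epsilon\sim N(0,\sigma^2I_n).$$
At most $r_1$ of the $\beta_i$ and at most $r_2$ of the $\beta_{ij}$ are nonzero, where $2\le r_1\le p$ and $r_2\ge1$. As in Ye and Yang (2018), $\sigma$ is known and the sizes of the coefficients are unrestricted.

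**Heredity Conditions.** Let $A\subset[p]$ have $r_1$ elements. For $S=\mathrm{strong},\mathrm{weak},\mathrm{no}$, let $E_S(A)$ be, respectively, the pairs contained in $A$, the pairs meeting $A$, and all pairs. These sets have sizes
$$K_{\rm strong}=\binom{r_1}2,\qquad K_{\rm weak}=r_1\Big(p-\frac{r_1+1}2\Big),\qquad K_{\rm no}=\binom p2 .$$
Let $\mathcal C_S(\mathbf X)$ be the union of the spaces
$$\operatorname{span}\big(\{\mathbf x_i:i\in A\}\cup\{\mathbf x_i\circ\mathbf x_j:ij\in I\}\big)$$
over all such $A$ and all $I\subset E_S(A)$ with $|I|\le r_2$. This is the closure of the set of mean vectors obeying condition $S$. Passing to the closure does not change the minimax risk, because risk functions are lower semicontinuous by Fatou's lemma.

**Minimax Risk.** The minimax risk under the loss $\|\hat{\mathbf h}-\mathbf h\|^2/n$ is $\sigma^2M_S(\mathbf X)/n$, where
$$M_S(\mathbf X)=\sigma^{-2}\inf_{\hat{\mathbf h}}\sup_{\mathbf h\in\mathcal C_S(\mathbf X)}E\|\hat{\mathbf h}-\mathbf h\|^2$$
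does not depend on $\sigma$. We call $M_{\rm no}(\mathbf X)/M_S(\mathbf X)$ the *gain* from condition $S$. We study it for $r_2\le K_S$, so that the two classes allow the same number of interactions.

For $r,K>0$, put
$$\xi(r,K)=(r\wedge K)\log\frac{eK}{r\wedge K}.$$
This function is nondecreasing in both arguments. Also, $\xi(r,K)/r$ is nonincreasing in $r$, $\xi(r,K)/K$ is nonincreasing in $K$, and $r\wedge K\le\xi(r,K)\le K\wedge2\sqrt{rK}$.

The symbols $\preceq,\succeq,\asymp$ denote relations up to constant factors. These factors, and the constants $c,C$, depend only on the fixed numbers $b_1,b_2$ and $\gamma\in(0,1)$ appearing below. Ye and Yang (2018) showed that every design satisfies
$$M_S(\mathbf X)\preceq\xi(r_1,p)+\xi(r_2,K_S),\tag{2.1}$$
and that the two sides have the same order under the SRC.

## 3 The Smallest Minimax Rate of Convergence

### 3.1 Assumption

Fix $0<b_1\le1/4$ and $b_2\ge2$.

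**Main Effect Condition.** The class $\mathcal D_m$ consists of all matrices $\mathbf X\in[-1,1]^{n\times p}$, with any number of rows $n$, such that
$$b_1\|a\|\le n^{-1/2}\|\mathbf Xa\|\le b_2\|a\|\qquad\text{for all }a\in\mathbb R^p\text{ with }\|a\|_0\le m.\tag{3.1}$$

The condition does not mention the interactions, which may vanish or coincide. Every two-level design (entries $\pm1$) with orthogonal columns belongs to $\mathcal D_p$. Smaller values of $m$ allow $p\gg n$.

### 3.2 Minimax Rate

Define
$$\Lambda_S=\xi(m,p)\wedge\big[\xi(r_1,p)+\xi(r_2,K_S\wedge p)\big].$$

**Theorem 3.1.** *Let $S$ be any of the three heredity conditions, $r_1\le m\le p$ and $r_2\le K_S$. Then*
$$\inf_{\mathbf X\in\mathcal D_m}M_S(\mathbf X)\asymp\Lambda_S ,$$
*and this order is attained by a two-level design.*

**Remark 1.** The bound on the entries cannot simply be dropped. The design $\sqrt p\,I_p$ satisfies (3.1) with $m=p$, and all of its interactions vanish.

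## 4 The Largest Gain from Heredity

In this section $S$ is strong or weak heredity, with $d=2$ or $d=1$ respectively. We begin with an inequality that holds for all designs. It says that the count $\binom p2$ in the no-heredity bound (2.1) may be replaced by $(p/r_1)^dM_S$.

**Theorem 4.1.** *If $r_1\le p^{1-\gamma}$, then every design satisfies*
$$M_{\rm no}(\mathbf X)\preceq\xi(r_1,p)+\xi\big(r_2,(p/r_1)^dM_S(\mathbf X)\big).$$

Together with Theorem 3.1, this bounds the gain. The resulting bound is attained.

**Theorem 4.2.** *If $r_1\le p^{1-\gamma}$, $r_1\le m\le p$ and $r_2\le K_S$, then*
$$\sup_{\mathbf X\in\mathcal D_m}\frac{M_{\rm no}(\mathbf X)}{M_S(\mathbf X)}\asymp1+\frac{\xi\big(r_2,(p/r_1)^d\Lambda_S\big)}{\Lambda_S}.$$
*This order is attained by a design with entries in $\{0,\pm1\}$.*

The next result covers every $r_1$. It also shows that the largest gain for $m=p$ needs neither zero entries nor correlated main effects.

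**Theorem 4.3.** *(a) If $\mathbf X\in\mathcal D_p$ and $r_2\le K_S$, then $M_{\rm no}(\mathbf X)\preceq\sqrt p\,M_S(\mathbf X)$.*

*(b) Let $q\ge4$ be a power of two, $p=2q^2$ and $r_2=q^3$. There is an explicit two-level orthogonal array of strength three with $p$ columns and the following properties.*

- *For $r_1=\lceil2q^{3/2}\rceil$, we have $r_2\le K_{\rm strong}$ and*
$$M_{\rm strong}\asymp p,\qquad M_{\rm weak}\asymp p^{5/4},\qquad M_{\rm no}\asymp p^{3/2}.$$
- *For $r_1=q$, we have $r_2\le K_{\rm weak}$, $M_{\rm weak}\asymp p$ and $M_{\rm no}\asymp p^{3/2}$.*

*Thus the order in (a) is sharp for both heredity conditions.*

## 5 Comparisons and Insights

### 5.1 Detailed Rates

Assume $r_1\le m\wedge p^{1-\gamma}$ and $r_2\le K_S$.

**Scenario 1: $r_2\le m\wedge p^{1-\gamma}$.** Neither cap changes the order of $\Lambda_S$. Every design in $\mathcal D_m$ therefore has the Ye–Yang rate, however its interactions are aliased. This includes all Plackett–Burman designs and all regular fractions of resolution at least III.

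**Scenario 2: $m\le r_2\le p^{1-\gamma}$.** The largest gain from weak heredity is of order $r_2/m$, whereas under the SRC it is of order one. The largest gain from strong heredity has the order of the maximum of $r_2/m$ and the gain under the SRC.

**Scenario 3: $m=p\le r_2$.** Here $\Lambda_S\asymp p$, and the largest gain is of order $\xi(r_2/p,(p/r_1)^d)$. It reaches $\sqrt p$ at $r_1\asymp p^{3/4}$ under strong heredity and at $r_1\asymp p^{1/2}$ under weak heredity, with $r_2\asymp p^{3/2}$ in both cases.

### 5.2 Implications

1. For two-level designs in Scenario 1, our assumption is strictly weaker than the SRC. Multiplication by a column is an isometry that turns the other main effects into interactions. Hence the SRC implies (3.1) with $m=r_1\vee r_2$ and suitable constants.

2. Ye and Yang found that weak heredity and no heredity have the same rate when $r_2\le p^{1-\gamma}$. In the setting of Section 5.1, this holds uniformly over $\mathcal D_m$ if and only if $r_2\preceq m$.

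3. Their adaptive estimator is within a factor $O(\log p)$ of minimax on every design, so it captures the polynomial gains up to that factor. Indeed, by Lemma 1(a) below, every mean in $\mathcal C_S(\mathbf X)$ is a combination of at most $M_S(\mathbf X)$ columns. The oracle inequality of Yang (1999) can be applied to the model formed by those columns.

## 6 Extension to Regular Fractions

The examples of Section 4 use directions that are observed on a small fraction of the runs. Polynomial gains do not depend on this feature.

A regular fraction of resolution at least III is given by a set $P\subset\mathbb F_2^k\setminus\{0\}$. It has $n=2^k$ runs, and its $p=|P|$ columns are the characters $y\mapsto(-1)^{a\cdot y}$, $a\in P$. Any two effects are then identical or orthogonal.

**Theorem 6.1.** *(a) For infinitely many $n$, there is a regular fraction on which, for $r_1=\sqrt n$ and $r_2=\binom{r_1}2$,*
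$$M_{\rm no}\asymp n,\qquad M_{\rm strong}\le M_{\rm weak}\preceq n^{1-1/1400}.$$

*(b) For infinitely many $p$, there is a regular fraction with $M_{\rm no}\succeq p^{1/4}M_{\rm weak}$ for some $r_1$ and some $r_2\le K_{\rm weak}$.*

In (a), consistent estimation is impossible without heredity and possible at a polynomial rate with it.

**Remark 2.** For regular fractions, the three heredity conditions correspond to the sumsets $A+A$, $A+P$ and $P+P$. Bollobás, Leader and Tiba, and Fox, Luo, Pham and Zhou, study how large a sumset can be generated from a small subset. We do not claim that the exponents in Theorem 6.1 are optimal. The largest gain among regular fractions remains open.

## Appendix A: Technical Tools

We may assume throughout that $p$ exceeds a large constant. For bounded $p$, all quantities being compared are of order one.

Let $g\sim N(0,I_n)$, and let $\mathcal C\ne\{0\}$ be a finite union of subspaces of $\mathbb R^n$. Let $M(\mathcal C)$ be the minimax squared error for estimating $\mathbf h\in\mathcal C$ from $\mathbf h+g$. Let $\kappa(\mathcal C)$ be the minimum of $\max_j\dim V_j+\log N$ over all coverings of $\mathcal C$ by subspaces $V_1,\dots,V_N$.

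The following facts are standard in substance. For Dudley's and Sudakov's inequalities and Gaussian concentration, see Vershynin (2018).

**Lemma 1.**

*(a) If $\mathcal C$ contains a subspace $V$, then $M(\mathcal C)\ge\dim V$.*

*(b) $M(\mathcal C)\preceq\kappa(\mathcal C)$.*

*(c) Every random vector $F\in\mathcal C$, possibly dependent on $g$, satisfies $(E\langle g,F\rangle)^2\preceq M(\mathcal C)\,E\|F\|^2$.*

*Proof.* Part (a) is the minimax risk of an unrestricted normal mean.

For (b), let $\hat{\mathbf h}$ be least squares over $\bigcup_jV_j$, and suppose $\mathbf h\in V_1$. Then $\|\hat{\mathbf h}-\mathbf h\|\le2\max_j\|P_{V_1+V_j}g\|$, where $P_V$ is the projection on $V$. Gaussian concentration and a union bound give the claim.

For (c), put $M=M(\mathcal C)\ge1$. Suppose that $N\ge16$ points of $\mathcal C$ lie in a ball of radius $u$ and are pairwise more than $u/2$ apart. Since $\mathcal C$ is a cone, we may rescale so that $u^2=(\log N)/8$. The pairwise Kullback–Leibler divergences are then at most $(\log N)/4$. Fano's inequality gives $M\ge u^2/32=(\log N)/256$.

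Hence the part of $\mathcal C$ in any ball is covered by $e^{256M}$ balls of half the radius. By iteration, its part in the unit ball is covered by $e^{256Mj}$ balls of radius $2^{-j}$. Let $W=\sup\{\langle g,v\rangle:v\in\mathcal C,\|v\|\le1\}$. Dudley's inequality gives $EW\preceq\sqrt M$. Since $\operatorname{Var}W\le1$, we have $EW^2\preceq M$. Now use $|\langle g,F\rangle|\le W\|F\|$ and Cauchy–Schwarz. ∎

Counting models shows that $\kappa(\mathcal C_S(\mathbf X))\preceq\xi(r_1,p)+\xi(r_2,K_S)$. In particular, (2.1) holds for all $n$.

## Appendix B: Proof of Theorem 3.1

The main difficulty is strong heredity. By Lemma 1(c), we need many interactions on few covariates that correlate with $g$ and whose sum is short. We first select good partners for each covariate, then spread this selection by Gaussian smoothing, and finally restrict it to a random set of covariates.

### B.1 A Selection Lemma

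**Lemma 2.** *Let $z_1,\dots,z_p\in\mathbb R^n$, let $s\in[p]$, and put $\ell=\log(ep/s)$. Suppose that, for some $a\in(0,1]$ and $h,b\ge1$:*

*(i) at least $ap$ of the vectors, called long, have norm at least $a$;*

*(ii) each long vector is within distance $a/2$ of at most $h$ vectors in the list;*

*(iii) $\|\sum_jc_jz_j\|\le b\|c\|$ whenever $\|c\|_0\le s$.*

*Then the set of $s$-sparse combinations of the $z_j$ has $M\succeq\xi(s,p)$. Moreover, there is an odd measurable map $\varphi$ from $\mathbb R^n$ to the convex hull of $\{c\in\{0,\pm1\}^p:\|c\|_0\le s\}$ such that*
$$\max_jE|\varphi_j(g)|\preceq\frac sp,\qquad E\Big\langle g,\sum_j\varphi_j(g)z_j\Big\rangle\succeq s\sqrt\ell .\tag{B.1}$$
*The constants depend only on $a,h,b$.*

*Proof.* Let $J$ be any set of at least $ap/2$ long indices. Split it into $s'=s\wedge|J|\succeq s$ groups, each of size at least $t=\lfloor|J|/s'\rfloor$. Each group has an $a/2$-separated subset of size at least $t/h$. By Sudakov's inequality and the bound $E|\langle g,z_j\rangle|\succeq1$, the expected maximum of $|\langle g,z_j\rangle|$ over a group is $\succeq\sqrt{\log(et)}\succeq\sqrt\ell$.

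Define $\varphi^J_j(g)=\operatorname{sign}\langle g,z_j\rangle$ at the first maximizer in each group, and zero elsewhere. This map is odd and satisfies the second inequality in (B.1). Since $\|\sum_j\varphi_j^Jz_j\|\le b\sqrt s$, Lemma 1(c) gives $M\succeq s\ell$.

Now let $\omega$ be a probability vector on $[p]$. The set $J$ of long indices with $\omega_j\le2/(ap)$ has at least $ap/2$ elements, and
$$\sum_j\omega_jE|\varphi^J_j|\le\frac{2s}{ap}.$$
There are finitely many choices of $J$. By von Neumann's minimax theorem, some convex combination $\varphi$ of the maps $\varphi^J$ has $E|\varphi_j|\le2s/(ap)$ for every $j$. ∎

### B.2 Main Effects, Weak Heredity and No Heredity

Apply Lemma 2 to the vectors $\mathbf x_j/\sqrt n$, with $s=r_1$, $a=b_1$ and $h=1$. This gives $M_S\succeq\xi(r_1,p)$. It remains to prove
$$M_S\succeq\xi(m,p)\wedge\xi(r_2,p)\wedge\xi(r_2,K_S).\tag{B.2}$$
We may assume that $m$ exceeds a large constant and that $r_2>2r_1$. Otherwise the right side is $\preceq\xi(r_1,p)$.

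Put $z_{ij}=\mathbf x_i\circ\mathbf x_j/\sqrt n$ for $i\ne j$, and $z_{ii}=0$. Multiplication by $\mathbf x_i$ is a contraction. Therefore $\|z_{ij}\|\le1$ and, for each $i$,
$$\Big\|\sum_jc_jz_{ij}\Big\|\le b_2\|c\|\quad\text{if }\|c\|_0\le m,\qquad \Big\|\sum_jc_jz_{ij}\Big\|^2\le\frac{2b_2^2p}{m}\|c\|^2\quad\text{for all }c.\tag{B.3}$$
The second inequality follows from the first by splitting $c$ into $\lceil p/m\rceil$ blocks.

By Jensen's inequality,
$$\frac1{p^2}\sum_{i,j}\|z_{ij}\|^2\ge\frac1n\sum_{t=1}^n\Big(\frac1p\sum_ix_{ti}^2\Big)^2-\frac1p\ge b_1^4-\frac1p\ge4a,$$
where now $a=b_1^4/8$. Call $i$ *good* if $p^{-1}\sum_j\|z_{ij}\|^2\ge2a$. At least $2ap$ indices are good. For each of them, $(z_{ij})_j$ satisfies condition (i) of Lemma 2.

Condition (ii) also holds. If $t\le m$ of these vectors are within $a/2$ of a long one, their sum has norm at least $ta/2$ and at most $b_2\sqrt t$. Thus $t\le h:=4b_2^2/a^2$, and we have assumed $m\ge h+1$.

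Set
$$s=m\wedge r_2,\qquad \ell=\log(ep/s),\qquad D=s\ell=\xi(m,p)\wedge\xi(r_2,p).$$
For a good $i$, all $s$-sparse combinations of $(z_{ij})_j$ belong to $\mathcal C_{\rm weak}$. Lemma 2 gives $M_{\rm no}\ge M_{\rm weak}\succeq D$, which proves (B.2) in these two cases.

### B.3 Strong Heredity

Write $K=K_{\rm strong}$ and $k=\lfloor r_1/2\rfloor$, so that $K\le3k^2$. For a constant $\delta\le1/(3e^2)$ to be chosen, put
$$\theta=\frac{\delta r_2}{k^2},\qquad L=\ell\wedge\frac12\log\frac1\theta,\qquad \rho=\sqrt{L/\ell}.$$
Then $1/\theta\ge e^2K/r_2$ and $L\ge1$. Until $\delta$ is chosen, no constant depends on it.

*Step 1: smoothing.* Let $U_\rho f(g)=E_{g'}f(\rho g+\sqrt{1-\rho^2}\,g')$, where $g'$ is an independent copy of $g$. We use the following properties of this operator.

- It is a contraction in $L^1$.
- $\|U_\rho f\|_2\le\|f\|_{1+\rho^2}$ (hypercontractivity; Nelson, 1973).
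- $\|U_\rho f\|_2\le\rho\|f\|_2$ if $Ef=0$.
- $E[g\,U_\rho f(g)]=\rho E[gf(g)]$.

The last two follow from the Hermite expansion.

For good $i$, let $(\varphi_{ij})_j$ be the map given by Lemma 2, and set $\psi_{ij}=(p/s)U_\rho\varphi_{ij}$. For other $i$, set $\psi_{ij}=0$. Then
$$\frac1p\sum_j|\psi_{ij}|\le1\ \text{ pointwise},\qquad E|\psi_{ij}|\le C,\qquad E\psi_{ij}^2\le Ce^{2L}\le C/\theta.\tag{B.4}$$
To check the last bound, let $\pi=E|\varphi_{ij}|\le1\wedge Cs/p$. Since $|\varphi_{ij}|\le1$,
$$E\psi_{ij}^2\le(p/s)^2\pi^{2/(1+\rho^2)}\le(p/s)^2\pi^{2-2\rho^2}\le C(p/s)^{2\rho^2}\le Ce^{2L}.$$

Put $v_i=p^{-1}\sum_j\psi_{ij}z_{ij}$. For good $i$, this is $U_\rho$ applied to the odd function $s^{-1}\sum_j\varphi_{ij}z_{ij}$, whose norm is at most $b_2/\sqrt s$. Hence
$$E\|v_i\|^2\le\frac{b_2^2\rho^2}s=\frac{b_2^2L}D,\qquad E\langle g,v_i\rangle\ge c\rho\sqrt\ell=c\sqrt L.\tag{B.5}$$

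*Step 2: sampling.* Draw $I_1,\dots,I_k,J_1,\dots,J_k$ independently and uniformly from $[p]$, independently of $g$. Given these indices and $g$, draw independent variables $\eta_{tu}$, $t,u\in[k]$, as follows. With $y=\theta\psi_{I_tJ_u}(g)$, let $\eta_{tu}=\operatorname{sign}(y)(1\vee|y|)$ with probability $1\wedge|y|$, and zero otherwise. Conditionally,
$$E\eta_{tu}=y,\qquad E|\eta_{tu}|=|y|,\qquad E\eta_{tu}^2\le|y|+y^2,\qquad P(\eta_{tu}\ne0)\le|y|.$$
Let $F=\sum_{t,u}\eta_{tu}z_{I_tJ_u}$. This vector involves at most $r_1$ covariates. A constant fraction of the indices are good, so (B.5) gives
$$E\langle g,F\rangle\ge c\theta k^2\sqrt L.\tag{B.6}$$

*Step 3: the second moment.* Expand $E\|F\|^2$ over pairs $(t,u)$ and $(t',u')$.

- If the pairs are equal, the term is at most $C\theta$ by (B.4).
- If $t=t'$ and $u\ne u'$, the term is $\theta^2p^{-1}\sum_iE\|v_i\|^2\le C\theta^2L/D$.
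- If $t\ne t'$ and $u\ne u'$, the term is $\theta^2E\|p^{-1}\sum_iv_i\|^2\le C\theta^2L/D$.
- If $t\ne t'$ and $u=u'$, then (B.3), (B.4) and $z_{ij}=z_{ji}$ show that the term is
$$\frac{\theta^2}p\sum_jE\Big\|\frac1p\sum_i\psi_{ij}z_{ij}\Big\|^2\le\frac{C\theta}m.$$

There are at most $k^3$ terms of the last type, and $k\le m$. Therefore
$$E\|F\|^2\le C\big(\theta k^2+\theta^2k^4L/D\big).\tag{B.7}$$

*Step 4: enforcing sparsity.* Let $N$ count the nonzero $\eta_{tu}$. Let $N_{tu}$ count the nonzero $\eta_{t'u'}$ with $t'\ne t$ and $u'\ne u$. Given $g$, the variable $N_{tu}$ is independent of $(I_t,J_u,\eta_{tu})$, and by (B.4) its mean is at most $\theta k^2=\delta r_2$.

The event $N>r_2$ forces $N_{tu}>r_2-2k\ge r_2/2$. By Markov's inequality, the latter event has conditional probability at most $2\delta$. Thus
$$E\big[|\langle g,F\rangle|\mathbb 1_{N>r_2}\big]\le2\delta\theta k^2\max_{i,j}E|\psi_{ij}\langle g,z_{ij}\rangle|.$$
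The variable $G=\langle g,z_{ij}\rangle$ is centered normal with variance at most one. By (B.4) and Cauchy–Schwarz,
$$E|\psi_{ij}G|\le3\sqrt L\,E|\psi_{ij}|+Ce^L\big(EG^2\mathbb 1_{|G|>3\sqrt L}\big)^{1/2}\le C\sqrt L.$$

Choose $\delta$ so small that the event $N>r_2$ contributes at most half of the bound (B.6). The vector $F\mathbb 1_{N\le r_2}$ belongs to $\mathcal C_{\rm strong}$. Lemma 1(c) and (B.7) now give
$$M_{\rm strong}\succeq\frac{r_2^2L}{r_2+r_2^2L/D}\succeq(r_2L)\wedge D\succeq\xi(r_2,K)\wedge D.$$
The last step uses $r_2\ell\ge D$ and $1/\theta\ge eK/r_2$. This proves (B.2).

### B.4 Designs Attaining the Bound

First take a power of two $n$ with $p<n\le2p$, and let the columns be $p$ distinct nontrivial characters of $\mathbb F_2^{\log_2n}$. Every mean is $(r_1+r_2)$-sparse in the character basis. Hence
$$\kappa(\mathcal C_S)\preceq\xi(r_1+r_2,2p)\preceq\xi(r_1,p)+\xi(r_2,p).$$
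Combined with the count of models, this gives $\kappa(\mathcal C_S)\preceq\xi(r_1,p)+\xi(r_2,K_S\wedge p)$.

Next, a matrix of independent random signs with $n=\lceil C\xi(m,p)\rceil$ rows satisfies (3.1) with constants $1/2$ and $3/2$ with positive probability (Baraniuk et al., 2008). For such a matrix, $\kappa(\mathcal C_S)\le n$.

Let $\mathbf X_0$ be the better of these two designs. It has entries $\pm1$, satisfies (3.1) with constants $1/2$ and $3/2$, and has
$$\kappa(\mathcal C_S(\mathbf X_0))\preceq\Lambda_S.\tag{B.8}$$
Lemma 1(b) completes the proof. ∎

## Appendix C: Proof of Theorem 4.1

Put $R=(p/r_1)^dM_S$. For $B\subset[p]$, let $W_B$ be the span of the interaction columns whose pairs meet $B$.

**Lemma 3.** *For any $2\le r_1\le p$, if $M_S<r_2$ and $|B|\ge r_1$, then $\dim W_B\preceq R|B|/p$.*

*Proof.* The columns indexed by any $E_S(A)$ have rank at most $M_S$. Otherwise $\lfloor M_S\rfloor+1\le r_2$ of them would be independent, contrary to Lemma 1(a).

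Under weak heredity, the pairs meeting $B$ are covered by $\lceil|B|/r_1\rceil$ sets $E_S(A)$. Under strong heredity, split both $B$ and $[p]$ into blocks of size at most $\lfloor r_1/2\rfloor$. Taking unions of two blocks shows that $O(|B|p/r_1^2)$ sets suffice. Add the ranks. ∎

If $R\ge p^{\gamma/2}r_2$, then $\xi(r_2,R)\succeq r_2\log p$, and (2.1) proves the theorem. So assume $R<p^{\gamma/2}r_2$. Since $p/r_1\ge p^\gamma$, we have $M_S<r_2$, and Lemma 3 applies.

If $R\le2r_2$, all interactions lie in $W_{[p]}$, whose dimension is $\preceq R\preceq\xi(r_2,R)$. Lemma 1(b) gives the result.

Otherwise let $s=\lceil pr_2/R\rceil$, so that $r_1\le s\le p$. Every $B$ of size $s$ has $\dim W_B\preceq r_2$. We use an exchange argument in the spirit of the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001).

Choose $B$ uniformly among the sets of size $s$, choose a uniform pair $ij\subset B$, and put $B_0=B\setminus\{i,j\}$. Every other pair in $B$ meets $B_0$. Thus, if $\mathbf x_i\circ\mathbf x_j\notin W_{B_0}$, this column lies outside the span of the other interaction columns within $B$. At most $\dim W_B$ pairs have that property. Hence
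$$P(\mathbf x_i\circ\mathbf x_j\notin W_{B_0})\preceq r_2/s^2.$$

Given $B_0$, the pair $ij$ is uniform among the pairs disjoint from $B_0$. For some $B_0$, therefore, the number of interaction columns outside $W_{B_0}$ is at most $Cr_2p^2/s^2\le CR^2/r_2$.

Every model lies in the span of $W_{B_0}$, of $r_1$ main effects, and of at most $r_2$ of these exceptional columns. Since $\dim W_{B_0}\preceq r_2$, Lemma 1(b) yields
$$M_{\rm no}\preceq\xi(r_1,p)+r_2+\xi(r_2,CR^2/r_2)\preceq\xi(r_1,p)+r_2\log(eR/r_2).\qquad∎$$

## Appendix D: Proof of Theorem 4.2

Write $\Lambda=\Lambda_S$, and note that $\xi(r_1,p)\le\Lambda\le p$. For the upper bound, divide the inequality of Theorem 4.1 by $M_S$. Then use $M_S\succeq\Lambda$ and the monotonicity of $\xi(r,K)/K$.

For the lower bound, split $[p]$ into nearly equal parts $P_1,P_2$. We first find a bipartite graph $G$ between them, viewed as a set of edges, with
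$$\max_A|G\cap E_S(A)|\preceq\Lambda,\qquad \xi(r_2,|G|)\succeq\xi\big(r_2,(p/r_1)^d\Lambda\big).\tag{D.1}$$

Under weak heredity, take a $\lfloor\Lambda/r_1\rfloor$-regular bipartite graph with $\lfloor p/2\rfloor$ vertices on each side.

Under strong heredity with $\Lambda<r_1^2$, keep each pair between $P_1$ and $P_2$ independently with probability $\Lambda/r_1^2$. A given $A$ contains at least $6\Lambda$ edges with probability at most $2^{-6\Lambda}$, and there are at most $e^\Lambda$ sets $A$. Also $|G|\succeq(p/r_1)^2\Lambda$ with probability tending to one. So a suitable graph exists.

Under strong heredity with $\Lambda\ge r_1^2$, take the complete bipartite graph. Then $r_2\le p$, and both sides of the second relation in (D.1) have order $r_2\log p$.

With $\mathbf X_0$ from (B.8), form $\mathbf X$ from three blocks of rows:

1. $|G|$ copies of $\mathbf X_0$ with the columns in $P_2$ set to zero;
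2. $|G|$ copies of $\mathbf X_0$ with the columns in $P_1$ set to zero;
3. for each $e\in G$, one row equal to the indicator vector of $e$.

Each of the first two blocks holds between one third and one half of the rows. For $m$-sparse $a$, it follows that
$$\tfrac1{12}\|a\|^2\le\|\mathbf Xa\|^2/n\le\big(\tfrac98+\tfrac23\big)\|a\|^2.$$
Thus $\mathbf X\in\mathcal D_m$.

Consider a mean in $\mathcal C_S(\mathbf X)$ with index set $A$. On each of the first two blocks it repeats a vector of $\mathcal C_S(\mathbf X_0)$. On the third block it lies in a space determined by $A$, of dimension at most $r_1+|G\cap E_S(A)|$. By (B.8) and (D.1), $M_S\preceq\kappa(\mathcal C_S(\mathbf X))\preceq\Lambda$.

The interaction column of an edge $e\in G$ is the coordinate vector of its row in the third block. Lemma 2, applied to these $|G|$ orthonormal vectors with $s=r_2\wedge|G|$, gives $M_{\rm no}\succeq\xi(r_2,|G|)$. Now use (D.1) and $M_{\rm no}\ge M_S$. ∎

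## Appendix E: Proof of Theorem 4.3

### E.1 Proof of (a)

Theorem 3.1 gives $M_S\succeq\xi(r_1,p)\vee(r_2\wedge p)$. If $r_2\le p$ or $M_S\ge r_2$, then (2.1) bounds the gain by $C\log p$.

Otherwise $p\preceq M_S<r_2$. If $r_1>p^{3/4}$, Lemma 3 gives $\dim W_{[p]}\preceq\sqrt p\,M_S$, and Lemma 1(b) applies. If $r_1\le p^{3/4}$, use Theorem 4.1 with $\gamma=1/4$. Since $r_2(p/r_1)^d\le p^2$,
$$\xi\big(r_2,(p/r_1)^dM_S\big)\le2p\sqrt{M_S}\preceq\sqrt p\,M_S.\qquad∎$$

### E.2 Proof of (b)

*The graph.* Let $G$ be the incidence graph of the $q^2$ points and $q^2$ nonvertical lines of $\mathbb F_q^2$. It is $q$-regular, with $p$ vertices and $q^3$ edges. Two points lie on one common line if their first coordinates differ, and on none otherwise. Hence the incidence matrix has top singular value $q$, with constant singular vectors, and all other singular values are at most $\sqrt q$. Consequently,
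$$|G\cap E_{\rm strong}(A)|\le r_1^2/q+r_1\sqrt q.\tag{E.1}$$

*The array.* Let $w_0=\mathbf 1,w_1,\dots,w_{p-1}$ be the rows of the Sylvester Hadamard matrix of order $p$. Identify the coordinates where $w_1=1$ with the points, and the others with the lines. Put $f_e(i)=1-2\cdot\mathbb 1_{i\in e}$. Take the following rows:

- $w_a\circ f_e$ for $a\in\{0,1\}$ and $e\in G$;
- $w_a$ for $2\le a<p$, each repeated $q^3-4q$ times.

For $i\ne j$,
$$f_e(i)f_e(j)=1-2\cdot\mathbb 1_{i\in e}-2\cdot\mathbb 1_{j\in e}+4\cdot\mathbb 1_{e=ij}.\tag{E.2}$$
The sum of (E.2) over $e\in G$ is $q^3-4q+4\cdot\mathbb 1_{ij\in G}$. The inner product of columns $i$ and $j$ is therefore
$$(q^3-4q)\sum_aw_a(i)w_a(j)+4\cdot\mathbb 1_{ij\in G}\big(1+w_1(i)w_1(j)\big).$$
Both terms vanish, the second because every edge joins a point to a line. Append the negatives of all rows. Products of one or three columns then also sum to zero, so we have an orthogonal array of strength three.

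*The risks.* Label each row by $(\tau,a,e)$, where $\tau$ is its sign and $e=\emptyset$ for $a\ge2$. Let $V$ be the span of the indicators of the following sets of rows:

- $\{\tau=\tau_0,\ a=a_0\}$, for all $\tau_0$ and $a_0$;
- $\{\tau=\tau_0,\ a=a_0,\ i\in e\}$, for all $\tau_0$, $a_0\in\{0,1\}$ and $i\in[p]$.

Then $\dim V\le6p$, and $V$ contains every main effect. By (E.2), $\mathbf x_i\circ\mathbf x_j$ is congruent modulo $V$ to the vector with entries $4w_a(i)w_a(j)\mathbb 1_{e=ij}$. These vectors vanish for $ij\notin G$ and are linearly independent for $ij\in G$.

Let $N_S=\max_A|G\cap E_S(A)|$. There are at most $2^p$ sets $A$, so Lemma 1(b) gives $M_S\preceq p+N_S$. Since $|G|=r_2$, Lemma 1(a) gives $M_S\ge N_S-6p$. The stated inequalities $r_2\le K_S$ follow by substitution, and Theorem 3.1 then gives $M_S\succeq p$. Hence $M_S\asymp p+N_S$.

For both choices of $r_1$, we have $N_{\rm no}=q^3$ and $N_{\rm weak}=r_1q$. For $r_1=\lceil2q^{3/2}\rceil$, (E.1) gives $N_{\rm strong}\preceq q^2$. ∎

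## Appendix F: Proof of Theorem 6.1

The interaction of $a,b\in P$ is the character indexed by $a+b$. By Lemma 1(a),
$$r_2\wedge(|P+P|-1)\le M_{\rm no}\le n.\tag{F.1}$$

### F.1 Proof of (a)

Let $w$ be a large multiple of four. Work in $(\mathbb F_2^2)^w$, so that $n=4^w$ and $r_1=2^w$. Let $\nu(t)$ count the zero blocks of $t$, and put $B=\{t:\nu(t)=0\}$. Form $P$ by keeping each element of $B$ independently with probability $\tau=24^{-w/8}$. Then $\tau3^w=2^we^{\lambda w}$, where $0.0082<\lambda<0.0083$. In particular, $|P|\ge r_1$ with probability tending to one.

An element $t\ne0$ is the sum of $3^{\nu(t)}2^{w-\nu(t)}/2$ disjoint pairs from $B$. If $\nu(t)\ge w/4$, this number is at least $\tau^{-2}/2$. Such a $t$ lies in $P+P$ with probability at least $1-e^{-1/2}>1/3$. At least half of the group has $\nu\ge w/4$, since $w/4$ is a median of $\mathrm{Bin}(w,1/4)$. Thus $E|P+P|\ge n/7$, and $|P+P|\ge n/14$ with probability at least $1/14$.

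Let $T=\{t:\nu(t)>0.27w\}$. The Bernoulli divergences satisfy
$$\mathrm{KL}(0.27\,\|\,1/4)>0.001,\qquad \mathrm{KL}(0.27\,\|\,1/3)>0.0093.$$
By Chernoff's bound, $|T|\le ne^{-w/1000}$. For fixed $a\in B$ and uniform $b\in B$, we have $\nu(a+b)\sim\mathrm{Bin}(w,1/3)$. So the binomial variable $|(a+P)\setminus T|$ has mean at most
$$\tau3^we^{-0.0093w}\le\Delta:=2^we^{-w/1000}.$$
With probability at least $1-3^we^{-\Delta/3}$, it is at most $2\Delta$ for all $a\in B$.

Fix $P$ with all these properties. A weakly hereditary model on $A\subset P$ uses only characters in $A\cup T\cup((A+P)\setminus T)$. By Lemma 1(b),
$$M_{\rm weak}\preceq|T|+r_1\Delta+r_1\log(ep)\preceq ne^{-w/1000}\le n^{1-1/1400}.$$
Finally, (F.1) gives $M_{\rm no}\asymp n$. ∎

### F.2 Proof of (b)

Let $q$ be a large power of four and $L=\sqrt q$. Work in the additive group $\mathbb F_q^2\times\mathbb F_2^L$. Let $e_1,\dots,e_L$ be the standard basis of the second factor, and choose distinct $c_1,\dots,c_L\in\mathbb F_q$. Put
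$$H=\mathbb F_q^2\times\{0\},\qquad Q_l=\{(x,c_lx,e_l):x\in\mathbb F_q\},\qquad Q=\bigcup_lQ_l,$$
and let $P=(H\setminus\{0\})\cup Q$. Then $p\asymp q^2$. Take $r_1=q$ and $r_2=q^3/2\le K_{\rm weak}$.

For $l\ne l'$, the set $Q_l+Q_{l'}$ is the whole coset $H+e_l+e_{l'}$. Thus $|P+P|\ge\binom L2q^2$, and (F.1) gives $M_{\rm no}\succeq q^3$.

For $A\subset P$ of size $r_1$,
$$A\cup(A+P)\subset\big(H+\{0,e_1,\dots,e_L\}\big)\cup(A+Q).$$
The right side has $O(q^{5/2})$ elements. Lemma 1(b) gives $M_{\rm weak}\preceq q^{5/2}$, so the gain is $\succeq\sqrt q\asymp p^{1/4}$. ∎
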